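\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\RE{\mathbb{R}}
\def\J{\mathbf{1}}
\def\FP{\mathfrak{q}}
\def\Poi{\mathrm{Poi}}
\def\TV{d_{TV}}
\def\dist{\mathrm{dist}}
\def\Re{\operatorname{Re}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Cluster Frequencies in Hierarchical Species Sampling Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the number of clusters with prescribed frequencies in the
groups of a hierarchical species sampling model. The total, marginal and shared
numbers of clusters are special cases. We prove a strong law for these counts,
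with an error of square-root order up to a logarithm, for hierarchies of any
depth and with no assumption on the weights or on the group sizes. When every
level has infinitely many atoms, we obtain a central limit theorem as soon as an
explicit variance diverges. For Poisson--Kingman levels, which include
Dirichlet, Pitman--Yor and normalized random measures, we couple the model with
a Poisson process so that only finitely many clusters differ. It follows that
the joint frequency spectrum, censored at level $b_i$ in a group of size $n_i$,
is approximated in total variation by conditionally independent Poisson
variables with explicit means if and only if $b_i=o(n_i)$ for all $i$. A law of
the iterated logarithm follows as well. The limit laws of the observed frequency
counts were open even for the two-level Pitman--Yor process.
\end{abstract}

\section{Introduction}

Hierarchical random probability measures describe grouped data in which each
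group has its own cluster proportions and a cluster may recur in several groups.
The prototype is the Hierarchical Dirichlet Process (HDP) of \citet{TJBB}.
Together with the Hierarchical Pitman--Yor Process (HPYP) of \citet{Teh} and the
hierarchical normalized random measures of \citet{CLOP}, it belongs to the class
of Hierarchical Species Sampling Models (HSSM) of \citet{BCR}, in which
\begin{equation}\label{hssm}
p_0\sim SSrp(\FP_0,H_0),\qquad
p_i\,|\,p_0\stackrel{iid}{\sim}SSrp(\FP,p_0),\qquad
\xi_{i,j}\,|\,(p_1,\dots,p_I)\stackrel{ind}{\sim}p_i .
\end{equation}
Here $SSrp(\FP,H)$ is the law of a discrete random probability whose atoms are
i.i.d.\ from $H$ and whose weights have exchangeable partition probability
function (EPPF) $\FP$.

The main asymptotic result of \citet[Proposition 9]{BCR} concerns the total
number of clusters $D(n)$ and the marginal numbers of clusters, when the groups
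have sizes $n=(n_1,\dots,n_I)$. It assumes that at both levels the number of
blocks has a positive almost sure limit under a regularly varying normalization.
For $D(n)$ it also assumes that the $n_i$ grow proportionally. Its conclusion is
an almost sure limit under the composition of the two normalizations. For the
two-level HPYP, \citet{FFP} added Gaussian fluctuations, a law of the iterated
logarithm and large deviations for $D(n)$, and \citet{Yao} added moderate
deviations. Both papers also treat the number of clusters made of a given number
of \emph{latent} tables.

These results rest on one identity: $D(n)$ is distributed as the number of
blocks of the top partition, evaluated at the total number of tables. The
identity forgets the sizes of the tables and the groups they come from. It
therefore does not reach the \emph{observed} counts $M_r(n)$ of clusters with
exactly $r_i$ observations in group $i$, $i=1,\dots,I$. \citet[Section 1.3]{FFP}
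point out this obstacle and leave open the behaviour of the number of clusters
of a given observed size.

In this paper we determine the joint behaviour of all the $M_r(n)$, in
hierarchies of any depth. There are three groups of results.

First, we remove the assumptions of the strong law and strengthen its
conclusion. If $(q_{v,j})_j$ are the weights at node $v$, set
$\psi_v(x)=\sum_j(1-e^{-xq_{v,j}})$ and, for the model \eqref{hssm},
$\Psi(n)=\psi_0(\sum_i\psi_i(n_i))$. For every HSSM, almost surely and uniformly
in $n$, $D(n)$ equals $\Psi(n)$ and $M_r(n)$ equals a Taylor coefficient of
$\Psi$, up to an error of order $\sqrt{\Psi\log\Psi}$
(Proposition \ref{P:slln}). This comes from finite sample bounds whose constants
do not depend on the weights (Proposition \ref{P:finite}).

Second, given the weights, the frequencies of different clusters are
asymptotically independent in total variation, once censored at a fixed level
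(Proposition \ref{P:indep}). A joint central limit theorem then holds under
exactly the assumptions that \citet{BCR} use for their strong law.

Third, for Poisson--Kingman levels, the weights can be integrated out and the
counts become independent Poisson variables, given one parameter per node
(Propositions \ref{P:coupling} and \ref{P:tv}). We find the exact range of
frequencies for which this is true, and we prove a law of the iterated logarithm
(Proposition \ref{P:lil}). Already for $D(n)$ in the two-level HPYP, this
sharpens the Gaussian limit of \citet{FFP} to an approximation in total
variation and removes the proportional growth of the groups.

Several ingredients come from the one-level theory. The centring by $\psi_v$ is
due to \citet{Karlin}; see \citet{GHP} for its reading as a Laplace exponent.
The separate treatment of large and small atoms in total variation follows
\citet{BG}. The Poisson model that we use for comparison is, for two levels, the
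one of \citet{JLP} and \citet{James}, where the composition
$\psi_0(\sum_i\psi_i)$ appears in exact formulas. Further credit is given in the
remarks after each statement.

Section \ref{S:back} recalls some background and Section \ref{S:model} defines
the model and the counts. Section \ref{S:general} contains the results for
general weights, and Section \ref{S:PK} those for Poisson--Kingman weights.
Section \ref{S:ill} works out the Pitman--Yor family. All proofs are in the
appendices.

\section{Background material}\label{S:back}

For vectors we write $|r|=\sum_ir_i$ and $z^r=\prod_iz_i^{r_i}$. Products,
minima and inequalities between vectors are coordinatewise. We denote by
$\Poi(x)$ a vector of independent Poisson variables with means $x_i$, by $\TV$
the total variation distance between laws, and by $(x)_m$ the rising factorial.
The notation $n\to\infty$ means $\min_in_i\to\infty$, and $\N_0=\N\cup\{0\}$.

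\subsection{Exchangeable partitions}

A \emph{weight sequence} is a random sequence $q=(q_j)_{j\ge1}$ with $q_j\ge0$
and $\sum_jq_j=1$. The ties in a conditionally i.i.d.\ sample from $q$ define an
exchangeable partition $(\Pi_m)_{m\geq1}$, whose EPPF determines the law of the
ranked weights \citep{Pit06}. Let $|\Pi_m|$ be its number of blocks. If
$c(m)\to\infty$ and $|\Pi_m|/c(m)\to S\in(0,\infty)$ a.s., we call $S$ the
\emph{diversity} of $q$ at scale $c$.

\subsection{Weights of Poisson type}

A \emph{L\'evy measure} is a measure $\nu$ on $(0,\infty)$ with
$\int(1\wedge y)\nu(dy)<\infty$. Its \emph{exponent} is
$\psi(x)=\int(1-e^{-xy})\nu(dy)$, defined for $\Re x\ge0$.

\begin{definition}
A weight sequence is of Poisson type, with infinite L\'evy measure $\bar\nu$, if
it can be coupled with a Poisson process of intensity $\bar\nu$ so that the
positive weights and the Poisson points differ a.s.\ in finitely many points.
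\end{definition}

Let $\eta$ be the density of an infinite L\'evy measure, and let $T$ be the sum
of the points of a Poisson process with intensity $\eta$. The
\emph{Poisson--Kingman law} $PK(\eta|t)$ is the conditional law, given $T=t$, of
the ranked points divided by $t$. General Poisson--Kingman laws are the mixtures
of these over $t$ \citep{Pit03}.

\begin{lemma}\label{L:PK}
Weights with law $PK(\eta|t)$ are of Poisson type, with exponent
$\bar\psi(x)=\int(1-e^{-xy/t})\eta(y)dy$.
\end{lemma}

\begin{example}[Gibbs-type partitions]\label{E:gibbs}
Take $\eta(y)=\sigma y^{-1-\sigma}/\Gamma(1-\sigma)$ with $0<\sigma<1$. Then
$\bar\psi(x)=Sx^\sigma$, where $S=t^{-\sigma}$ is the diversity at scale
$m^\sigma$ \citep{Pit03}. Every Gibbs-type weight sequence of index $\sigma$
with infinitely many positive terms is a mixture of these laws
\citep[Theorem 12]{GP}. This includes the Pitman--Yor weights
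$PY(\sigma,\theta)$ for all $\theta>-\sigma$.
\end{example}

\begin{example}[Dirichlet process and normalized random measures]\label{E:dp}
For $\eta(y)=\theta y^{-1}e^{-y}$, the law $PK(\eta|t)$ is that of the Dirichlet
process weights for every $t$. With $t=1$ we get
$\bar\psi(x)=\theta\log(1+x)$. More generally, the weights of a homogeneous
normalized random measure with a L\'evy density are of Poisson type, given its
unnormalized total mass.
\end{example}

\section{Hierarchical Species Sampling Models on a tree}\label{S:model}

\subsection{Definition and cluster counts}

Fix a rooted tree with $V<\infty$ nodes, root $0$ and leaves $1,\dots,I$. We
allow $V=1$, in which case the root is the only leaf. Each node $v$ carries a
weight sequence $q_v=(q_{v,j})_j$. These sequences are independent, and their
laws are arbitrary.

\begin{definition}
Let $p_0=\sum_kq_{0,k}\delta_{\phi_k}$, with $\phi_k$ i.i.d.\ from a diffuse law
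$H_0$. For a node $v$ with parent $u$, let $p_v=\sum_jq_{v,j}\delta_{Z_{v,j}}$,
where, given the weights and the measures already built, the $Z_{v,j}$ are
i.i.d.\ from $p_u$. The HSSM on the tree is an array
$[\xi_{i,j}]_{i\le I,j\ge1}$ of conditionally independent observations with
$\xi_{i,j}\sim p_i$.
\end{definition}

A root with $I$ children gives \eqref{hssm}. A purely atomic base measure
\citep[cf.][]{BL} is covered by placing above the root a new node with
deterministic weights.

For $n\in\N_0^I$, the \emph{frequency vector} $N_k(n)$ of cluster $k$ has
coordinates $\#\{j\le n_i:\xi_{i,j}=\phi_k\}$. We set
\[
M_r(n)=\#\{k:N_k(n)=r\}\quad(r\ne0),\qquad
M_{[m]}(n)=\sum_{|r|=m}M_r(n),\qquad D(n)=\sum_{r\neq0}M_r(n).
\]
Call $f:\N_0^I\to\RE$ \emph{local}, with threshold $b\in\N^I$, if $f(0)=0$ and
$f(r)=f(r\wedge b)$ for all $r$. The corresponding count is
\[
X_f(n)=\sum_kf(N_k(n)).
\]
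The variables $D$, $M_r$ and $M_{[m]}$ are of this form. So are the number $D_i$
of clusters in group $i$, and the number $D^{\cap}_A$ of clusters shared by all
the groups in a non-empty set $A$.

\subsection{The associated Poisson model}\label{S:poisson}

Attach to each node a L\'evy measure $\nu_v$ with exponent $\psi_v$. Starting
from the leaves, define
\begin{equation}\label{rec}
\Phi_v(x)=\begin{cases}x_i&\text{if $v$ is the leaf $i$,}\\
\sum_{c\text{ child of }v}\Psi_c(x)&\text{otherwise,}\end{cases}
\qquad\Psi_v(x)=\psi_v(\Phi_v(x)),
\end{equation}
and write $\Phi=\Phi_0$, $\Psi=\Psi_0$. Let $\tau_v$ be independent driftless
subordinators with exponents $\psi_v$. For $w\geq0$ put $Y_0=w$ and
$Y_v=\tau_v(Y_u)$, where $u$ is the parent of $v$. Let $Y(w)$ be the vector of
the values at the leaves. By induction,
$\E e^{-\langle x,Y(w)\rangle}=e^{-w\Phi(x)}$. Hence
\[
\Psi(x)=\int(1-e^{-\langle x,y\rangle})\mu(dy),\qquad\text{where}\quad
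\mu=\int\P\{Y(w)\in\cdot\}\,\nu_0(dw).
\]
For $r\ne0$ set $\lambda_r(x)=\int\P\{\Poi(xy)=r\}\mu(dy)$, and let
$\lambda_f=\sum_{r\neq0}f(r)\lambda_r$. These numbers are Taylor coefficients:
\begin{equation}\label{gf}
\sum_{r\ne0}\lambda_r(x)=\Psi(x),\qquad
\sum_{r\ne0}\lambda_r(x)z^r=\Psi(x)-\Psi(x(1-z))\quad(|z_i|\le1).
\end{equation}

We use two choices of the $\nu_v$. \emph{Symbols without a bar} refer to
$\nu_v=\sum_{j:q_{v,j}>0}\delta_{q_{v,j}}$, so that
$\psi_v(x)=\sum_j(1-e^{-xq_{v,j}})$. \emph{Barred symbols} refer to the L\'evy
measures $\bar\nu_v$ of weights of Poisson type.

\section{Cluster counts distributions}\label{S:general}

We write $\P_q$ and $\E_q$ for probability and expectation given all the weight
sequences $q_v$. The functions $\Psi$ and $\lambda_r$ depend only on these
sequences.

\subsection{Finite sample bounds}

\begin{proposition}\label{P:finite}
For every HSSM on a tree with $V$ nodes and every $n\in\N_0^I$:
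\begin{itemize}
\item[(i)]
$\displaystyle\big(\E_qD(n)-\Psi(n)\big)^2+
\sum_{r\ne0}\big(\E_qM_r(n)-\lambda_r(n)\big)^2\le36V^2$;
\item[(ii)] if $f$ is local, there is $C$, depending only on $f$ and $V$, such
that
\[
\P_q\Big\{|X_f(n)-\lambda_f(n)|>C\big(\sqrt{s\Psi(n)}+s\big)\Big\}\le e^{-s},
\qquad s\ge1.
\]
\end{itemize}
\end{proposition}

\subsection{Strong law}

\begin{proposition}\label{P:slln}
For every HSSM on a tree and every local $f$,
\[
\sup_{n\in\N_0^I}
\frac{|X_f(n)-\lambda_f(n)|}{\sqrt{(2+\Psi(n))\log(2+\Psi(n))}}<\infty
\qquad\text{a.s.}
\]
In particular, a.s., $D(n)/\Psi(n)\to1$ and
$(M_r(n)-\lambda_r(n))/\Psi(n)\to0$ along every sequence of sample sizes on
which $\Psi(n)\to\infty$.
\end{proposition}

\begin{remark}
For $V=1$, the relation $D\sim\Psi$ is due to \citet{Karlin}, and concentration
inequalities are in \citet{BBO}. The exponent $1/2$ cannot be lowered, by
Corollary \ref{C:clt} below. We do not claim that the logarithm is optimal.
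\end{remark}

For comparison, the setting of \citet[Proposition 9(ii)]{BCR} is the following.
\begin{itemize}
\item[(R)] The tree has two levels. The weights $q_0$ have diversity $S_0$ at
scale $c_0$, and $q_1,\dots,q_I$ have diversities $S_1,\dots,S_I$ at scale
$c_1$. The scales $c_0,c_1$ are regularly varying with indices
$\sigma_0,\sigma_1\ge0$. Moreover $n\to\infty$ with $n_i/|n|\to w_i>0$.
\end{itemize}
Under (R) put $d_n=c_0(c_1(|n|))$ and
\[
D_\infty=S_0\Big(\sum_iw_i^{\sigma_1}S_i\Big)^{\sigma_0},\qquad
\rho_i=\frac{w_i^{\sigma_1}S_i}{\sum_lw_l^{\sigma_1}S_l},\qquad
G(z)=\sum_i\rho_i(1-z_i)^{\sigma_1}.
\]

\begin{corollary}\label{C:lln}
Assume {\rm(R)} and define $\pi_r$ by
$\sum_{r\ne0}\pi_rz^r=1-G(z)^{\sigma_0}$. Then, a.s.,
\[
\frac{D(n)}{d_n}\to D_\infty,\qquad
\frac{M_r(n)}{d_n}\to\pi_rD_\infty,\qquad
\frac{D^\cap_A(n)}{d_n}\to D_\infty\sum_{\emptyset\ne B\subseteq A}
(-1)^{|B|+1}\Big(\sum_{i\in B}\rho_i\Big)^{\sigma_0}.
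\]
If $\sigma:=\sigma_0\sigma_1>0$, then also
$\sum_{r}|M_r(n)/D(n)-\pi_r|\to0$ and
$M_{[m]}(n)/D(n)\to\sigma(1-\sigma)_{m-1}/m!$ a.s. For the HPYP with
$\sigma_0,\sigma_1\in[0,1)$ the displayed limits hold in every $L^p$,
$p<\infty$.
\end{corollary}

\begin{remark}
The first limit is part (ii) of Proposition 9 in \citet{BCR}, and the case $I=1$
is their part (i). The other limits describe the sizes and the sharing of the
clusters. They hold jointly, along a single observed array.
\end{remark}

\subsection{Asymptotic independence and Gaussian fluctuations}

Given the weights, let $N^\circ_k(n)$, $k\ge1$, be independent vectors with the
mixed Poisson laws $\Poi(nY(q_{0,k}))$. Their generating functions are
$\exp\{-q_{0,k}\Phi(n(1-z))\}$.

\begin{proposition}\label{P:indep}
Suppose that every $q_v$ has infinitely many positive terms, and fix
$b\in\N^I$. Under $\P_q$, as $n\to\infty$,
\[
\TV\big((N_k(n)\wedge b)_{k\ge1},\,(N^\circ_k(n)\wedge b)_{k\ge1}\big)\to0 .
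\]
\end{proposition}

\begin{corollary}\label{C:clt}
In the setting of Proposition \ref{P:indep}, the following hold under $\P_q$ for
almost all weights.
\begin{itemize}
\item[(i)] Let $f$ be local and $s_f^2(n)=\sum_k\mathrm{Var}f(N_k^\circ(n))$. If
$n\to\infty$ and $s_f(n)\to\infty$, then $(X_f(n)-\lambda_f(n))/s_f(n)$
converges in law to $\mathcal N(0,1)$. For $X_f=D$ one has
$s_f^2(n)=\psi_0(2\Phi(n))-\psi_0(\Phi(n))$.
\item[(ii)] Assume {\rm(R)}, and put $M_0=-D$, $\lambda_0=-\Psi$. The
finite-dimensional laws of
$\big((M_r(n)-\lambda_r(n))/\sqrt{D_\infty d_n}\big)_{r\in\N_0^I}$ converge to
centred Gaussian laws, with covariances $\Sigma_{r,r'}$ given by
\[
\sum_{r,r'}\Sigma_{r,r'}z^r\zeta^{r'}
=\big(G(z)+G(\zeta)\big)^{\sigma_0}-G(z\zeta)^{\sigma_0}.
\]
In particular $\Sigma_{0,0}=2^{\sigma_0}-1$.
\end{itemize}
\end{corollary}

\begin{remark}
For $V=1$, central limit theorems of this kind are due to \citet{Karlin},
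\citet{Dutko} and \citet{BG}. \citet{FFP} obtain the fluctuations of $D$ by
transferring fluctuation theorems known for the single levels. Corollary
\ref{C:clt} needs no such input, because it centres at $\Psi$. The centring by
diversities, which they use, is treated in the next section.
\end{remark}

\section{Hierarchies of Poisson type}\label{S:PK}

In this section we assume:
\begin{itemize}
\item[(P)] There are random parameters $S_v$ such that the pairs $(S_v,q_v)$ are
independent and, given $S_v$, the sequence $q_v$ is of Poisson type with a
L\'evy measure $\bar\nu_v$ depending on $S_v$.
\end{itemize}
By Lemma \ref{L:PK}, any Poisson--Kingman law may be placed at any node, and no
regular variation is required. \emph{All statements below are conditional on
$S=(S_v)_v$.} Unconditional versions follow by integration.

Let $\Xi$ be the point process of the vectors
$(p_1\{\phi_k\},\dots,p_I\{\phi_k\})$, for the $k$ with $q_{0,k}>0$.

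\begin{proposition}\label{P:coupling}
Under {\rm(P)}, $\Xi$ can be coupled with a Poisson process $\bar\Xi$ on
$(0,\infty)^I$ of intensity $\bar\mu$, so that a.s.\ they differ in finitely
many points.
\end{proposition}

For $b\in\N^I$, the \emph{censored spectrum} $M^b(n)$ is the vector with entries
\[
M^b_r(n)=\#\{k:N_k(n)\wedge b=r\},\qquad 0\ne r\le b .
\]
It counts every observed cluster exactly once, and it determines every $X_f(n)$
with threshold $b$. Let $\bar M^b(n)$ be a vector of independent Poisson
variables with means
$\bar\lambda^b_r(n)=\sum_{s:\,s\wedge b=r}\bar\lambda_s(n)$.

\begin{proposition}\label{P:tv}
Assume {\rm(P)}. Let $n\to\infty$ along any sequence, and let $b\in\N^I$ vary
with $n$. Then
\[
\TV\big(M^b(n),\bar M^b(n)\big)\to0
\qquad\text{if and only if}\qquad b_i/n_i\to0\ \text{ for all }i.
\]
\end{proposition}

\begin{corollary}\label{C:pclt}
Assume {\rm(P)} and let $n\to\infty$. Then
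$\TV(D(n),\Poi(\bar\Psi(n)))\to0$. If $f$ is local and
$\bar\lambda_{f^2}(n)\to\infty$, then
$(X_f(n)-\bar\lambda_f(n))/\bar\lambda_{f^2}(n)^{1/2}$ converges in law to
$\mathcal N(0,1)$. If $f_1,\dots,f_m$ are local and the matrix
$(\bar\lambda_{f_jf_l}(n)/\bar\Psi(n))_{j,l}$ converges, then
$\big((X_{f_j}(n)-\bar\lambda_{f_j}(n))/\bar\Psi(n)^{1/2}\big)_j$ converges in
law to a centred Gaussian vector with the limit matrix as covariance.
\end{corollary}

\begin{proposition}\label{P:lil}
Assume {\rm(P)}. Let $n(t)\to\infty$ be non-decreasing, with $|n(t)|=t$. Let $f$
be local with values in $\{0,1\}$, and suppose that
$\ell(t)=\bar\lambda_f(n(t))$ satisfies $\liminf_t\ell(t)/\bar\Psi(n(t))>0$.
Then, for both signs,
\[
\limsup_{t\to\infty}\
\pm\frac{X_f(n(t))-\ell(t)}{\sqrt{2\ell(t)\log\log\ell(t)}}=1\qquad\text{a.s.}
\]
The condition on $\ell$ always holds for $X_f=D$.
\end{proposition}

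\begin{remark}
For the small blocks of one Ewens partition, the threshold $b=o(n)$ is due to
\citet{ABT}. \citet{BT} give Poisson approximations for the types seen in
subsamples of one Ewens sample. For one Pitman--Yor partition, Gaussian
fluctuations and laws of the iterated logarithm around the diversity are due to
\citet{BF}. \citet{Wang} separates the fluctuations of the weights from those of
the sampling, using a Poisson representation of the weights and a change of
measure. For $D$ in the two-level HPYP with proportional groups, the Gaussian
limit and the iterated logarithm law are Theorems 4.2 and 6.1 of \citet{FFP}.
\end{remark}

\section{Illustrations}\label{S:ill}

Consider the two-level model with $PY(\sigma_0,\theta_0)$ weights at the top and
$PY(\sigma_1,\theta_1)$ weights in the groups. For brevity let
$n_i/|n|\to w_i>0$. The means below come from \eqref{gf} and Examples
\ref{E:gibbs} and \ref{E:dp}, and the limit laws from Proposition \ref{P:tv}.

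\begin{example}[Pitman--Yor at both levels]
If $\sigma=\sigma_0\sigma_1>0$, then
$\bar\Psi(n)=S_0(\sum_iS_in_i^{\sigma_1})^{\sigma_0}$. Let $B=o(|n|)$. Given the
diversities, $M_{[1]},\dots,M_{[B]}$ are jointly approximated in total variation
by independent Poisson variables with means
\[
S_0\Big(\sum_iS_in_i^{\sigma_1}\Big)^{\sigma_0}\,
\frac{\sigma(1-\sigma)_{m-1}}{m!},\qquad m=1,\dots,B .
\]
Thus $M_{[m]}$ has Gaussian fluctuations if $m=o(|n|^{\sigma/(1+\sigma)})$. If
$m\sim a|n|^{\sigma/(1+\sigma)}$ with $a>0$, it has a Poisson limit with mean
$D_\infty\sigma a^{-1-\sigma}/\Gamma(1-\sigma)$; see \citet{GW} for this
transition in one level. For fixed $m$, Proposition \ref{P:lil} applies to
$M_{[m]}$. All of this remains true for the Gibbs-type weights of Example
\ref{E:gibbs}.
\end{example}

\begin{example}[Mixed cases]
If $\sigma_0=0<\sigma_1$, then
$\bar\Psi(n)=\theta_0\log(1+\sum_iS_in_i^{\sigma_1})$. For scalar $z\in[0,1)$ we
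get $\bar\Psi(n)-\bar\Psi(n(1-z))\to-\theta_0\sigma_1\log(1-z)$. Hence the
$M_{[m]}$ converge in law to independent Poisson variables with means
$\theta_0\sigma_1/m$.

If $\sigma_1=0<\sigma_0$, then
$\bar\Psi(n)=S_0(\theta_1\sum_i\log(1+n_i))^{\sigma_0}$. The same difference now
tends to zero, so each $M_{[m]}\to0$ in probability. By Corollary \ref{C:lln},
the proportion of clusters shared by all groups tends a.s.\ to
$\sum_{a=1}^I(-1)^{a+1}\binom Ia(a/I)^{\sigma_0}$.
\end{example}

\begin{example}[Hierarchical Dirichlet process]
Here $\bar\Psi(n)=\theta_0\log(1+\theta_1\sum_i\log(1+n_i))$. The number $D-D_i$
of clusters missed by group $i$ converges in law to $\Poi(\theta_0\log I)$,
whatever $\theta_1$ and the $w_i$ are. For $I=2$, the numbers of clusters
private to the two groups converge to independent $\Poi(\theta_0\log2)$
variables.
\end{example}

\section{Conclusions}

The observed cluster counts of an HSSM are governed by one function, obtained by
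composing the exponents of the levels along the tree. With the exponents of the
realized weights, it gives a strong law for every model and a central limit
theorem under a variance condition. With the L\'evy exponents of
Poisson--Kingman levels, it gives the means of a Poisson approximation, valid
for all frequencies of smaller order than the group sizes. We have not obtained
rates for the total variation limits, nor large deviation principles for the
observed counts.

\appendix

\section{Poisson--Kingman weights}

We use the following theorem of \citet{Goldstein}; see also
\citet[Chapter 4]{Thorisson}. \emph{Two random sequences with values in a Polish
space can be coupled so as to agree a.s.\ from some index on, if and only if
their laws agree on the tail $\sigma$-field.}

\begin{proof}[Proof of Lemma \ref{L:PK}]
Let $Q$ be the law of the Poisson process with intensity $\eta$, and let
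$T(\omega)$ be the sum of a configuration $\omega$. Remove one point, chosen
with probability proportional to its size. By the Mecke formula, the removed
point $y$ and the remaining configuration $\omega$ have joint law
$y(y+T(\omega))^{-1}\eta(y)\,dy\,Q(d\omega)$. Substitute $t=y+T(\omega)$. Given
the total $t$, the remaining configuration has a density with respect to $Q$,
proportional to
\[
(t-T(\omega))\,\eta(t-T(\omega))\,\J\{T(\omega)<t\}.
\]
This is the formula of \citet{PPY} that specifies $PK(\eta|t)$. In the stable
and gamma cases it does so for every $t>0$.

Code a configuration by the sequence of its restrictions to $(1,\infty)$,
$(1/2,1]$, $(1/3,1/2]$, and so on, each of which is finite. Under $Q$ these are
independent, so tail events have probability $0$ or $1$. Any law with a density
with respect to $Q$ therefore agrees with $Q$ on tail events. Putting back the
removed point does not affect a tail event. By Goldstein's theorem, the process
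conditioned on the total $t$ can be coupled with the unconditioned one so that
they differ in finitely many points. Divide all points by $t$.
\end{proof}

\section{Proofs of the results in the paper}

We use three standard bounds:
\begin{equation}\label{tvfacts}
\begin{gathered}
\TV(\mathrm{Bin}(m,\delta),\Poi(m\delta))\le\delta,\qquad
\TV(\Poi(a)+j,\Poi(a))\le|j|/\sqrt a,\\
\TV(\Poi(a),\Poi(a'))\le|\sqrt a-\sqrt{a'}| .
\end{gathered}
\end{equation}
For the first two see \citet{BHJ}. The third holds because the Hellinger
affinity of the two laws is $\exp\{-(\sqrt a-\sqrt{a'})^2/2\}$.

We also use the continuity theorem for power series. If a sequence of series
$\sum_ra_rz^r$ has $\sum_r|a_r|\varepsilon^{|r|}$ bounded for some
$\varepsilon>0$, and converges whenever all $z_i\in[0,\varepsilon)$, then its
coefficients converge to those of the limit.

\subsection{Proofs of the results in Section \ref{S:general}}

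We condition on the weights and treat them as deterministic. The model is then a
function of independent \emph{pointers}. Each observation of group $i$ points to
an atom of leaf $i$, chosen with law $q_i$. Each atom $j$ of a node $v\neq0$
points to an atom of its parent $u$, chosen with law $q_u$. The cluster of an
observation is the root atom reached by following at most $V$ pointers.

Write $p_v(k)=p_v\{\phi_k\}$. Given the pointers of $u$ and of its ancestors,
\begin{equation}\label{bern}
p_v(k)=\sum_jq_{v,j}B_j,\qquad B_j\ \text{i.i.d.\ Bernoulli}(p_u(k)).
\end{equation}
In particular $\E p_v(k)=q_{0,k}$ for every $v$.

\begin{lemma}\label{L:prod}
Let $p\in[0,1]$, and let $a_j$ be complex numbers with $|1-a_j|\le1$ and
$\sum_j|a_j|<\infty$. Then
$\big|\prod_j(1-pa_j)-\exp(-p\sum_ja_j)\big|\le3p$.
\end{lemma}

\begin{proof}
Put $\alpha_j=\Re a_j\in[0,2]$ and $\alpha=\sum_j\alpha_j$. The assumption says
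$|a_j|^2\le2\alpha_j$. Hence $|1-pa_j|^2\le1-2p(1-p)\alpha_j$, and both
$|1-pa_j|$ and $|e^{-pa_j}|$ are at most $e^{-p(1-p)\alpha_j}\le1$. This settles
the case $p>2/3$. Moreover
$|e^{-pa_j}-1+pa_j|\le p^2|a_j|^2/2\le p^2\alpha_j$. For $p\le2/3$, replacing
the factors one at a time bounds the difference by
\[
\sum_jp^2\alpha_je^{-p(1-p)(\alpha-\alpha_j)}
\le e^{1/2}p^2\alpha e^{-p(1-p)\alpha}\le\frac{e^{-1/2}p}{1-p}\le3p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:finite}(i)]
Fix $k$ and a complex vector $z$ with $|z_i|\le1$. Put $x=n(1-z)$, so that
$\Re x_i\ge0$. Since $\E z^{N_k(n)}=\E\prod_i(1-p_i(k)(1-z_i))^{n_i}$, Lemma
\ref{L:prod} gives
\[
\Big|\E z^{N_k(n)}-\E e^{-\sum_ix_ip_i(k)}\Big|\le3Iq_{0,k}.
\]
We now prune the tree. Consider $\E\exp\{-\sum_vy_vp_v(k)\}$, where $v$ runs
over a subtree containing the root and all $\Re y_v\ge0$. Let $v\neq0$ be a leaf
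of this subtree, with parent $u$. Condition on the pointers of the other nodes
of the subtree. Use \eqref{bern} and Lemma \ref{L:prod} with
$a_j=1-e^{-y_vq_{v,j}}$. The conditional mean of $e^{-y_vp_v(k)}$ is within
$3p_u(k)$ of $e^{-\psi_v(y_v)p_u(k)}$, and the other factors have modulus at
most one. So we may delete $v$ and add $\psi_v(y_v)$ to $y_u$, with an error of
at most $3q_{0,k}$. The real part of $y_u$ stays non-negative.

After $V-1$ deletions only the root remains, and its coefficient is $\Phi(x)$ by
\eqref{rec}. Thus $|\E z^{N_k(n)}-e^{-q_{0,k}\Phi(x)}|\le6Vq_{0,k}$. Summing
over $k$ and using \eqref{gf},
\[
\Big|\E D(n)-\Psi(n)-\sum_{r\ne0}\big(\E M_r(n)-\lambda_r(n)\big)z^r\Big|\le6V .
\]
Parseval's identity on the torus $|z_1|=\dots=|z_I|=1$ gives the claim.
\end{proof}

For $r\ne0$ define the monotone counts
\[
U_r(n)=\#\{k:N_k(n)\ge r\},\qquad u_r(n)=\sum_{s\ge r}\lambda_s(n)\le\Psi(n).
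\]
By M\"obius inversion, a local $f$ with threshold $b$ is a linear combination of
the functions $\J\{\cdot\ge r\}$, $0\ne r\le b$. So $X_f-\lambda_f$ is the same
combination of the $U_r-u_r$.

\begin{lemma}\label{L:conc}
There is $C_1$, depending only on $r$ and $V$, such that for all $n$ and $t>0$
\[
\P\Big\{\big|\sqrt{U_r(n)}-\sqrt{u_r(n)}\big|>C_1+t\Big\}\le4e^{-t^2/(4|r|V)}.
\]
\end{lemma}

\begin{proof}
Write $U=U_r(n)$ and $c=|r|V$. Let $n_A$ be $n$ with the coordinates outside $A$
set to zero. By inclusion--exclusion over the non-empty subsets $A$ of the
support of $r$,
\[
U=\sum_A(-1)^{|A|+1}\Big(D(n_A)-\sum_sM_s(n_A)\Big),
\]
where $s\neq0$ is supported on $A$ and $s_i<r_i$ for $i\in A$. The same identity
links $u_r$, $\Psi$ and the $\lambda_s$. By Proposition \ref{P:finite}(i),
$|\E U-u_r(n)|\le C_2$ with $C_2=C_2(r,V)$.

Talagrand's inequality, in the form of \citet[Theorem 7.7.1]{AS}, reads as
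follows. Let $U$ be a function of finitely many independent variables. Suppose
that changing one variable changes $U$ by at most one. Suppose also that
whenever $U\ge s$, there are at most $cs$ variables whose values alone force
$U\ge s$. Then, for integers $0\le a<s$,
\begin{equation}\label{tal}
\P\{U\le a\}\,\P\{U\ge s\}\le e^{-(s-a)^2/(4cs)}
\le e^{-(\sqrt s-\sqrt a)^2/(4c)} .
\end{equation}
Both conditions hold here. Changing one pointer moves a set of observations from
one cluster to one other cluster, so $U$ changes by at most one. If $U\ge s$,
choose $s$ clusters counted by $U$, and in each of them $r_i$ observations of
group $i$ for every $i$. The at most $cs$ pointers on their paths force
$U\ge s$. To reduce to finitely many variables, set to $1$ the pointers of all
atoms with index $j>J$. For large $J$ this does not change $U$, a.s., so
\eqref{tal} passes to the limit $J\to\infty$.

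Let $m$ be an integer median of $U$. Taking $a=m$ and then $s=m$ in \eqref{tal}
gives $\P\{|\sqrt U-\sqrt m|\ge t\}\le4e^{-t^2/(4c)}$. Hence
$|\sqrt{\E U}-\sqrt m|\le\|\sqrt U-\sqrt m\|_2\le4\sqrt c$. Take
$C_1=4\sqrt c+\sqrt{C_2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:finite}(ii)]
If $|\sqrt{U_r}-\sqrt{u_r}|\le a$, then $|U_r-u_r|\le2a\sqrt\Psi+a^2$. Apply
Lemma \ref{L:conc} to each $0\ne r\le b$, with $t$ a sufficiently large multiple
of $\sqrt s$, and take a union bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:slln}]
It suffices to treat $U_r$. Both $U_r(n)$ and $u_r(n)$ are non-decreasing in $n$
and depend only on the $n_i$ with $r_i\ge1$. We let $i$ range over these
coordinates. Put $h_i(m)=\int\P\{\Poi(my_i)\ge r_i\}\mu(dy)$. Then
$h_i(n_i)\le\Psi(n)$. Since the integrand defining $u_r$ is the product of those
defining the $h_i$, for $n\le n'$ we have
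\begin{equation}\label{incr}
0\le u_r(n')-u_r(n)\le\sum_i\big(h_i(n_i')-h_i(n_i)\big).
\end{equation}
Split the sample sizes into the boxes
$Q_l=\{n:l_i\le h_i(n_i)<l_i+1\text{ for all }i\}$, indexed by vectors $l$ of
non-negative integers. A non-empty box has a least corner $n^-$ and a greatest
corner $n^+$. If some $h_i$ is bounded, $n^+$ may have infinite coordinates. In
that case define $U_r(n^+)$ and $u_r(n^+)$ as monotone limits; Lemma
\ref{L:conc} still holds there by Fatou's lemma. By \eqref{incr},
$u_r(n^+)-u_r(n^-)\le I$.

Apply Lemma \ref{L:conc} at both corners with $t^2=4|r|V(I+1)\log(2+|l|)$. The
probabilities are at most $4(2+|l|)^{-I-1}$, which is summable over $l$. By the
Borel--Cantelli lemma there is an a.s.\ finite $K$ such that
$|\sqrt{U_r}-\sqrt{u_r}|\le K\sqrt{\log(2+|l|)}$ at both corners of every box.
By monotonicity, for all $n\in Q_l$,
\[
\big|\sqrt{U_r(n)}-\sqrt{u_r(n)}\big|\le K\sqrt{\log(2+|l|)}+\sqrt I .
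\]
Since $|l|\le I\Psi(n)$ and $u_r(n)\le\Psi(n)$, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:lln}]
Proposition \ref{P:slln} with $V=1$ shows that a.s.\ $\psi_0(m)\sim S_0c_0(m)$
and $\psi_i(m)\sim S_ic_1(m)$. Monotonicity extends this to real arguments. By
the uniform convergence theorem for regularly varying functions, a.s., for all
$z\in[0,1)^I$ and all sequences $a_n\to a>0$,
\begin{equation}\label{rv}
\frac{\Psi(n)}{d_n}\to D_\infty,\quad
\frac{\psi_i(n_i)}{\Phi(n)}\to\rho_i,\quad
\frac{\Phi(n(1-z))}{\Phi(n)}\to G(z),\quad
\frac{\psi_0(a_n\Phi(n))}{\Psi(n)}\to a^{\sigma_0}.
\end{equation}
By \eqref{gf} and the continuity theorem, $\lambda_r(n)/\Psi(n)\to\pi_r$. Also
$\Psi(n_B)/\Psi(n)\to(\sum_{i\in B}\rho_i)^{\sigma_0}$ for $B\ne\emptyset$, and
$D_A^\cap(n)=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|+1}D(n_B)$. Proposition
\ref{P:slln} now gives the three limits.

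If $\sigma>0$, then $\sum_r\pi_r=1$, and Scheff\'e's lemma gives the $\ell^1$
convergence. When all $z_i$ equal $z$, one has $G^{\sigma_0}=(1-z)^\sigma$,
which identifies $\sum_{|r|=m}\pi_r$. Finally, all these counts are at most
$D(n)$, and for the HPYP $D(n)/d_n$ is bounded in every $L^p$ by
\citet[Proposition 12]{BCR}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:indep}]
Discard the zero weights. We argue by induction on the height of the tree. Call
\emph{items} the objects that point to the root and carry observations. If
$V=1$, they are the $n$ observations, all of type $1$. Otherwise they are the
occupied atoms of the children of the root, and the \emph{type} of an item is
its frequency vector censored at $b$. There are at most $J=\prod_i(b_i+1)$
types, and different children produce different types.

Let $m_r$ be the number of items of type $r$. The sequence $(N_k\wedge b)_k$ is
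obtained by allocating the items independently with law $q_0$, adding the types
in each root atom and censoring the sums at $b$.

If $V>1$, apply the induction hypothesis to the subtrees of the children, which
are independent. It shows that $(m_r)_r$ is within $o(1)$ in total variation of
a vector $(m'_r)_r$, each entry of which is a sum of independent indicators. For
a type $r$ coming from the child $c$, the mean of $m'_r$ is
$\ell_r=\sum_{s:\,s\wedge b=r}\lambda^{(c)}_s(n)$, where the $\lambda^{(c)}_s$
are the coefficients \eqref{gf} of $\Psi_c$. If $V=1$, take $m_1'=\ell_1=n$. In
both cases
\begin{equation}\label{hell}
\E\big(\sqrt{m_r'}-\sqrt{\ell_r}\big)^2\le\mathrm{Var}(m_r')/\ell_r\le1 .
\end{equation}
Next, replace the $m_r$ by independent $\Poi(\ell_r)$ variables. The same
allocation then produces exactly $(N_k^\circ\wedge b)_k$. This is clear for
$V=1$. For $V>1$, by \eqref{gf}, $N_k^\circ$ is compound Poisson with jumps $s$
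at rate $q_{0,k}\sum_c\lambda_s^{(c)}(n)$, and censoring the jumps does not
alter the censored sum.

Fix $K$ and let $\delta=\sum_{k>K}q_{0,k}$. Given $(m'_r)_r$, the numbers of
items sent to atoms $k>K$ are independent $\mathrm{Bin}(m_r',\delta)$. By
\eqref{tvfacts} and \eqref{hell}, their joint law is within
$J(\delta+\sqrt\delta)$ of that of independent $\Poi(\delta\ell_r)$ variables.
Given these numbers, the allocation among the atoms $k>K$ is the same in both
models. Therefore
\begin{equation}\label{tail}
\limsup_n\TV\big((N_k\wedge b)_{k>K},(N^\circ_k\wedge b)_{k>K}\big)
\le J(\delta+\sqrt\delta).
\end{equation}
Every node has infinitely many atoms. So $p_i(k)>0$ a.s.\ by \eqref{bern}, and
all coordinates of $Y(q_{0,k})$ are positive a.s. Hence, with probability
tending to one, $N_k\wedge b=b$ for all $k\le K$, and likewise for $N_k^\circ$.
Thus \eqref{tail} holds for the full sequences. Let $K\to\infty$.
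\end{proof}

\begin{proof}[Proof of Corollary \ref{C:clt}]
By Proposition \ref{P:indep} we may replace the $N_k$ by the $N_k^\circ$. The
counts become sums of independent, uniformly bounded variables, and
$\sum_k\E f(N_k^\circ)=\lambda_f(n)$. Lindeberg's theorem gives (i). For $D$ the
variance is $\sum_ke^{-q_{0,k}\Phi(n)}(1-e^{-q_{0,k}\Phi(n)})$, as stated.

For (ii), let
$\Sigma^{(n)}_{r,r'}=\sum_k\mathrm{Cov}(\J\{N_k^\circ=r\},\J\{N_k^\circ=r'\})$.
Then
$\sum_{r,r'}|\Sigma^{(n)}_{r,r'}|\le4\sum_k\P\{N_k^\circ\ne0\}=4\Psi(n)$ and
\[
\sum_{r,r'}\Sigma^{(n)}_{r,r'}z^r\zeta^{r'}
=\psi_0\big(\Phi(n(1-z))+\Phi(n(1-\zeta))\big)
-\psi_0\big(\Phi(n(1-z\zeta))\big).
\]
By \eqref{rv} and the continuity theorem,
$\Sigma^{(n)}_{r,r'}/\Psi(n)\to\Sigma_{r,r'}$. The multivariate Lindeberg
theorem concludes the proof.
\end{proof}

\subsection{Proofs of the results in Section \ref{S:PK}}

We now condition on $S$ only, so the $\bar\nu_v$ are deterministic. They are
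infinite, so $\bar\mu$ is an infinite measure carried by $(0,\infty)^I$. Also
$\int(1\wedge|y|)\bar\mu(dy)<\infty$, because $\bar\Psi$ is finite. Every $q_v$
has infinitely many positive terms, so by \eqref{bern} the points of $\Xi$ lie
in $(0,\infty)^I$ as well.

\begin{proof}[Proof of Proposition \ref{P:coupling}]
We visit the nodes one at a time, parents first. At each node we build two
sequences $(p_v(k))_k$ and $(\bar Y_v(k))_k$ which agree outside a finite random
set $F_v$.

At the root, couple $q_0$ with a Poisson process of intensity $\bar\nu_0$. Index
the two families by a common countable set, padding with zeros, so that they
agree at all but finitely many indices. These are $(p_0(k))_k$ and
$(\bar Y_0(k))_k$.

Let $v$ have parent $u$. Independently of the past, take such a coupled and
commonly indexed pair $(q_{v,j},\bar q_{v,j})_j$ for the node $v$. Give the
indices $j$ conditionally i.i.d.\ labels with law $(p_u(k))_k$. Let $p_v(k)$ and
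$\bar p_v(k)$ be the sums of $q_{v,j}$ and of $\bar q_{v,j}$ over the $j$ with
label $k$. They differ for finitely many $k$, and $(p_v(k))_k$ has the
conditional law required by the HSSM. By the marking theorem, given the past,
the $\bar p_v(k)$ are independent with the laws of $\bar\tau_v(p_u(k))$.

Put $\bar Y_v(k)=\bar p_v(k)$ for $k\notin F_u$. For $k\in F_u$, draw
$\bar Y_v(k)$ independently from the law of $\bar\tau_v(\bar Y_u(k))$. The set
$F_u$ is determined by the past. So, given the past, the $\bar Y_v(k)$ are
independent with the laws of $\bar\tau_v(\bar Y_u(k))$. They agree with the
$p_v(k)$ outside a finite set.

At the end, given $(\bar Y_0(k))_k$, the vectors $(\bar Y_i(k))_{i\le I}$ are
independent with the laws of $\bar Y(\bar Y_0(k))$. By the marking theorem
again, those with $\bar Y_0(k)>0$ form a Poisson process with intensity
$\bar\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:tv}]
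Use the coupling of Proposition \ref{P:coupling}. Give each $y\in\bar\Xi$ an
independent frequency vector $\Poi(ny)$. The censored spectrum of these vectors
has the law of $\bar M^b(n)$, and we denote it by $\bar M$. Let $e$ be the unit
vector at the entry $r=b$, and let $B_\varepsilon=\{y:|y|<\varepsilon\}$.

Both processes have finitely many points outside $B_\varepsilon$, and they agree
on $B_\varepsilon$ for all small $\varepsilon$. For such $\varepsilon$ the
integer $\Delta=\Xi(B_\varepsilon^c)-\bar\Xi(B_\varepsilon^c)$ does not depend
on $\varepsilon$. In the first two steps we assume $b_i/n_i\to0$ for all $i$.

\emph{Step 1: $\TV(M^b(n),\bar M+\Delta e)\to0$.} Condition on $(\Xi,\bar\Xi)$,
and take $\varepsilon$ so small that they agree on $B_\varepsilon$. Let
$\delta_i=\sum_{y\in\Xi\cap B_\varepsilon}y_i$. The number of observations of
group $i$ that fall on points of $B_\varepsilon$ is
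$\mathrm{Bin}(n_i,\delta_i)$ in one model and $\Poi(n_i\delta_i)$ in the other.
Given these numbers, the allocations have the same law. By \eqref{tvfacts}, the
two frequency arrays on $B_\varepsilon$ are within $\sum_i\delta_i$ in total
variation.

The finitely many points outside $B_\varepsilon$ have positive coordinates, and
$b_i=o(n_i)$. So in both models, with probability tending to one, all of them
have censored vector $b$. The conditional distance therefore has upper limit at
most $\sum_i\delta_i$, which tends to zero with $\varepsilon$. Dominated
convergence removes the conditioning.

\emph{Step 2: $\TV(\bar M+\Delta e,\bar M)\to0$.} Given $\bar\Xi$, the variables
$\Delta$ and $\bar M$ are independent. Let $\mathcal F_\varepsilon$ be generated
by the points of $\bar\Xi$ outside $B_\varepsilon$. Using independent extra
randomness, draw $\Delta_\varepsilon$ from the conditional law of $\Delta$ given
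$\mathcal F_\varepsilon$. For every $n$,
\[
\TV\big((\bar M,\Delta),(\bar M,\Delta_\varepsilon)\big)\le
\sum_{j\in\mathbb Z}\E\big|\P\{\Delta=j\,|\,\bar\Xi\}
-\P\{\Delta=j\,|\,\mathcal F_\varepsilon\}\big| .
\]
The $j$th term is at most $2\P\{\Delta=j\}$. By martingale convergence, the sum
tends to zero as $\varepsilon\downarrow0$.

The contribution of $B_\varepsilon$ to $\bar M$ is independent of the pair
formed by $\Delta_\varepsilon$ and the contribution of $B_\varepsilon^c$. Its
entries are independent Poisson variables, and the entry $r=b$ has mean
$a_n=\int_{B_\varepsilon}\P\{\Poi(ny)\ge b\}\bar\mu(dy)$. Since
$\bar\mu(B_\varepsilon)=\infty$, Fatou's lemma gives $a_n\to\infty$. By
\eqref{tvfacts},
\[
\TV(\bar M+\Delta_\varepsilon e,\bar M)
\le\E\big[1\wedge(|\Delta_\varepsilon|/\sqrt{a_n})\big]\to0 .
\]
Letting $n\to\infty$ and then $\varepsilon\downarrow0$ completes Step 2, and
with it the proof of sufficiency.

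\emph{Step 3: necessity.} Suppose that $b_i\ge\varepsilon n_i$ along a
subsequence, for some $i$ and $\varepsilon>0$. Choose $a\in(0,\varepsilon)$ with
$\bar\mu\{y_i>2a\}>0$. With positive probability, $\bar\Xi$ has more than $1/a$
points with $y_i>2a$. On this event, with conditional probability tending to
one, each of them has censored frequency larger than $an_i$ in group $i$. So
$\P\{\sum_rr_i\bar M_r>n_i\}$ stays bounded away from zero along the
subsequence. But $\sum_rr_iM^b_r(n)\le n_i$ always.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:pclt}]
Apply Proposition \ref{P:tv} with a fixed $b$. Each $X_f(n)$ may be replaced by
$\sum_rf(r)\bar M_r^b(n)$. Such sums are jointly compound Poisson with bounded
jumps, means $\bar\lambda_f$ and covariances $\bar\lambda_{ff'}$. Since
$\bar\Psi(n)\to\infty$, all the claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:lil}]
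Write $L(s)=\log\log s$, and let $b$ be a threshold of $f$. In the coupling of
Proposition \ref{P:coupling}, attach to each point $y$ independent Poisson
processes of rates $y_1,\dots,y_I$, using the same ones for points common to
$\Xi$ and $\bar\Xi$. For $x\in[0,\infty)^I$, let $N_y(x)$ be the vector of their
values at the times $x_1,\dots,x_I$. Set
\[
\bar X(x)=\sum_{y\in\bar\Xi}f(N_y(x)),\qquad R(x)=\bar X(x)-\bar\lambda_f(x).
\]
The $i$th processes of the points of $\Xi$ add up to a unit rate Poisson
process. The labels of its arrivals are i.i.d.\ from $p_i$, and we take them as
the observations of group $i$. Let $T_i(m)$ be the $m$th arrival time and
$T(n)=(T_i(n_i))_i$. Since only finitely many points differ,
\begin{equation}\label{strong}
\sup_n|X_f(n)-\bar X(T(n))|<\infty\qquad\text{a.s.}
\end{equation}

Let $g_i(s)=\int\E[\Poi(sy_i)\wedge b_i]\bar\mu(dy)$. This function is
continuous and concave, increases strictly from $0$ to $\infty$, and is $o(s)$
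by dominated convergence. Put $g(x)=\sum_ig_i(x_i)$, so that
$\bar\Psi\le g\le|b|\bar\Psi$, and $\dist(x,x')=\sum_i|g_i(x_i)-g_i(x_i')|$. The
number of points $y\in\bar\Xi$ for which $N_y\wedge b$ changes between
$x\wedge x'$ and $x\vee x'$ is Poisson, with mean at most $\dist(x,x')$. Hence,
using Bernstein's inequality for the second bound,
\begin{equation}\label{bernstein}
|\bar\lambda_f(x)-\bar\lambda_f(x')|\le\dist(x,x'),\qquad
\P\{|R(x)-R(x')|>s\}\le2\exp\Big\{\frac{-s^2}{2\dist(x,x')+s}\Big\}.
\end{equation}

\emph{Step 1: oscillations.} We claim that there is $C=C(I)$ such that, for each
$\delta>0$, a.s.,
\begin{equation}\label{osc}
\limsup_{m\to\infty}\
\sup\Big\{\frac{|R(x)-R(x')|}{\sqrt{mL(m)}}:\
g(x),g(x')\le m,\ \dist(x,x')\le\delta m\Big\}\le C\sqrt\delta .
\end{equation}
It suffices to take $m=2^j$. The grid of mesh $h$ consists of the $x$ with
$g(x)\le m$ for which all $g_i(x_i)$ are multiples of $h$. Round $x$ and $x'$
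down to the grid of mesh $1$, and then to the grid of mesh
$h=\lceil m/j^2\rceil$. For large $j$ we have the following bounds.
\begin{itemize}
\item There are $O(m^I)$ cells of mesh $1$. In each, more than $j^2$ points
change their censored vector with probability $O(e^{-j^2})$. Otherwise $R$
varies by at most $j^2+I$ on the cell.
\item There are $O(m^I)$ pairs formed by a fine grid point and its coarse
rounding, each at distance at most $Ih$. By \eqref{bernstein}, each increment
exceeds $\sqrt m$ with probability at most $2e^{-j^2/(3I)}$.
\item There are $O(j^{4I})$ pairs of coarse grid points at distance at most
$\delta m+Ih\le2\delta m$. By \eqref{bernstein}, each increment exceeds
$\sqrt{5(4I+2)\delta m\log j}$ with probability at most $2j^{-4I-2}$.
\end{itemize}
The union bounds are summable in $j$, and \eqref{osc} follows.

\emph{Step 2: fixed sample sizes.} Let $n=n(t)$. By concavity and the classical
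law of the iterated logarithm for the $T_i$, a.s.,
\[
\dist(T(n),n)\le\sum_ig_i(n_i)\frac{|T_i(n_i)-n_i|}{n_i}
=O\Big(\sum_ig_i(n_i)\sqrt{L(n_i)/n_i}\Big)=o\Big(\sqrt{g(n)L(g(n))}\Big).
\]
The last equality holds because $g_i(s)/L(g_i(s))=o(s/L(s))$, which follows from
$g_i(s)=o(s)$ and the regular variation of $s/L(s)$. By assumption, $\ell(t)$
has the same order as $g(n(t))$. So \eqref{strong}, \eqref{bernstein} and
\eqref{osc} give
\[
X_f(n(t))-\ell(t)=R(n(t))+o\Big(\sqrt{\ell(t)L(\ell(t))}\Big)\qquad\text{a.s.}
\]

\emph{Step 3: upper bound.} The sequence $g(n(t))$ increases to infinity with
bounded increments. For $\kappa>1$, let $t_j$ be the first $t$ with
$g(n(t))\ge\kappa^j$, and put $\ell_j=\ell(t_j)$. Then $g(n(t_j))\sim\kappa^j$
and $L(\ell_j)\sim\log j$. The variable $R(n(t_j))$ is centred Poisson with
variance $\ell_j$. Bernstein's inequality and the Borel--Cantelli lemma give
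$\limsup_j|R(n(t_j))|/\sqrt{2\ell_j\log j}\le1$. For $t_j\le t<t_{j+1}$ we have
$\dist(n(t),n(t_j))\le(\kappa-1)\kappa^j$. Apply \eqref{osc} and the first bound
in \eqref{bernstein}, and let $\kappa\downarrow1$.

\emph{Step 4: lower bound.} Now take $\kappa$ large. Write
$R(n(t_j))=R_j'+R_j''$, where $R_j'$ is the centred contribution of the points
with $N_y(n(t_{j-1}))=0$. Since $f(0)=0$, only points first seen between
$t_{j-1}$ and $t_j$ enter $R'_j$. So the $R_j'$ are independent centred Poisson
variables. The variable $R_j''$ is centred Poisson too. For large $j$ its
variance is at most $\bar\Psi(n(t_{j-1}))\le C'\ell_j/\kappa$, where $C'$ does
not depend on $\kappa$. As in Step 3,
$\limsup_j|R_j''|/\sqrt{2\ell_j\log j}\le\sqrt{C'/\kappa}$.

The variance $\ell_j'$ of $R_j'$ is at least $(1-C'/\kappa)\ell_j$ for large
$j$, so it grows geometrically. For $0<a<1$, Stirling's formula gives
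$\P\{\pm R_j'>a\sqrt{2\ell_j'\log j}\}=j^{-a^2+o(1)}$. By the second
Borel--Cantelli lemma these events occur infinitely often, for each sign. The
upper limit in the statement is therefore at least
$a\sqrt{1-C'/\kappa}-\sqrt{C'/\kappa}$. Let $a\uparrow1$ and $\kappa\to\infty$.
\end{proof}

\end{document}
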